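\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thry}{Theorem}
\newtheorem{defn}{Definition}
\title{A Short Proof of the Characterization of Shannon Equivalence for Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Zhang and Tepedelenlio\u{g}lu, according to which two discrete memoryless channels (DMCs) that include each other in Shannon's ordering differ, under three assumptions, only by permutations of their symbols. The theorem is derived from two identities, namely the chain rule for mutual information and the formula for a variance. One of the three assumptions, which excludes every channel with a symmetry, turns out to be unnecessary. As a separate supplement, every DMC is shown to be equivalent to a reduced DMC that is unique up to permutations.
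\end{abstract}

\section{Introduction}

A natural way to compare two communication channels is to ask whether one can simulate the other. Allowing only the receiver to process its symbol leads to Blackwell's comparison of experiments \cite{blackwell53}. Allowing both terminals to do so, with shared randomness, leads to Shannon's channel inclusion \cite{shannon58}. Inclusion has been characterized through the payoffs of games in \cite{nasser17}, and studied for channels with continuous alphabets in \cite{tepe21}. The question considered here is when two DMCs include each other.

The central analytical result of Zhang and Tepedelenlio\u{g}lu \cite[Theorem 2]{zhang14} is that, under three assumptions, this happens only when the two DMCs are relabelings of each other. Theirs is the only earlier proof known to us. It composes the two simulations, and treats rank-deficient input and output processing as separate cases. It analyzes equality in the log sum inequality twice, reduces the composed mixture to one term by assuming that the channels have no symmetry, and returns to the original simulations through rank inequalities.

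In this paper, we prove the theorem in under a page and without the assumption on symmetry. We retain from \cite{zhang14} the idea that a simulation which preserves capacity can neither omit an input nor merge two outputs. Here both facts are read off a single expression for the loss of capacity, obtained by treating the shared randomness as part of the output. A variance identity then shows that all terms of the mixture coincide. The Euclidean norm was used for this last purpose by Wolfe {\it et al.} \cite[Lemma 34]{wolfe20}, in the setting of Bell correlations.

Section \ref{preli} collects the definitions and the two standard facts that are needed. Section \ref{equiv} states the theorem and compares the two proofs, followed by Section \ref{reduced}, which extends it to arbitrary DMCs. Conclusions are drawn in Section \ref{concl}. The whole proof of the theorem is in Appendix \ref{pr_main}, which does not depend on the extension.

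\section{Notations and Preliminaries} \label{preli}

We follow the notation of \cite{zhang14}. A DMC with $n$ inputs and $m$ outputs is an $n \times m$ row-stochastic matrix $K$, with entries $[K]_{(x,y)}$ and columns $[K]_{(:,y)}$. The entries of a vector $\mathbf{g}$ are written $g_{(\alpha)}$. For a vector or a matrix, $\|\cdot\|^2$ is the sum of the squared entries. For $i=1,2$, the DMC $K_i$ has size $n_i \times m_i$ and capacity $C_i$.

\begin{defn}
$K_1$ {\it includes} $K_2$ \cite{shannon58} if
\begin{equation} \label{def_ci}
K_2= \sum_{\alpha=1}^{\beta} g_{(\alpha)} R_{\alpha} K_1 T_{\alpha}
\end{equation}
for some probability vector $\mathbf{g}$ and stochastic matrices $R_{\alpha}$, $T_{\alpha}$. Two DMCs are {\it equivalent} if each includes the other.
\end{defn}

A stochastic matrix with entries in $\{0,1\}$ is called {\it pure}, and represents a function from its row indices to its column indices. Any stochastic matrix $R$ is a mixture of pure ones, in which the function $r$ has weight $\prod_x [R]_{(x,r(x))}$. We may therefore assume, and always do, that in (\ref{def_ci}) every $g_{(\alpha)}$ is positive, and that $R_{\alpha}$ and $T_{\alpha}$ represent functions
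\[
r_{\alpha}: \{1,\dots,n_2\} \to \{1,\dots,n_1\}, \qquad
t_{\alpha}: \{1,\dots,m_1\} \to \{1,\dots,m_2\}.
\]

We use two facts about random variables with finite ranges \cite[ch. 2]{cover06}. The first is the chain rule $I(X;V,W)= I(X;V)+ I(X;W|V)$. The second is that $I(X;W|V) \geq 0$, with equality if and only if $X$ and $W$ are independent given $V$.

\section{Equivalence Condition between DMCs} \label{equiv}

The following theorem is \cite[Theorem 2]{zhang14} with one hypothesis removed.

\begin{thry} \label{thr_main}
Suppose that each of $K_1$ and $K_2$ satisfies
\begin{itemize}
\item {\bf AS1} Every capacity-achieving input distribution gives positive probability to every input;
\item {\bf AS2} The columns are nonzero, and no two of them are proportional.
\end{itemize}
Then $K_1$ and $K_2$ are equivalent if and only if they have the same size and $K_2= R K_1 T$ for some permutation matrices $R$ and $T$.
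\end{thry}

\begin{IEEEproof}
See Appendix \ref{pr_main}.
\end{IEEEproof}

Three remarks are in order. First, the proof consists of writing each of $C_1- C_2$ and $\|K_1\|^2- \|K_2\|^2$ as a sum of non-negative terms. Both differences change sign when the channels are exchanged, so all the terms vanish. The first sum forces every $R_{\alpha}$ and $T_{\alpha}$ to be a permutation, and the second forces every $R_{\alpha} K_1 T_{\alpha}$ to equal $K_2$. Since the two simulations are never composed, no rank argument is needed to separate them again. One conditional independence takes the place of the log sum computations.

Second, \cite{zhang14} further assumes of both channels ({\bf AS3}) that $K= P_1 K P_2 D$, with $P_1$, $P_2$ permutation matrices and $D$ diagonal, holds only when all three are identities. This is used there because equality in the log sum inequality determines a column only up to scale, an ambiguity that does not arise with a variance. {\bf AS3} excludes the binary symmetric and binary erasure channels, and all circulant DMCs with at least two inputs. Theorem \ref{thr_main} covers, for example, every binary-input DMC that satisfies {\bf AS2} and has positive capacity.

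Third, neither remaining assumption can simply be deleted. Consider
\begin{equation} \label{examples}
K= \frac{1}{2} \begin{bmatrix} 2 & 0 & 0 \\ 0 & 1 & 1 \end{bmatrix}, \qquad
K'= \frac{1}{2} \begin{bmatrix} 1 & 0 & 1 & 0 \\ 0 & 1 & 0 & 1 \\ 1 & 0 & 0 & 1 \end{bmatrix}.
\end{equation}
Each includes the noiseless binary channel, since its first two rows have disjoint supports. Each is also included in that channel, being the average of two pure channels that use two outputs apiece. Yet $K$ satisfies {\bf AS1}, $K'$ satisfies {\bf AS2}, and the noiseless binary channel satisfies both.

\section{Equivalence between Arbitrary DMCs} \label{reduced}

The channel $K'$ in (\ref{examples}) shows that an input can be redundant even when the rows are linearly independent. In this section, we show that redundant inputs and violations of {\bf AS2} are the only obstacles to the conclusion of Theorem \ref{thr_main}.

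\begin{defn}
A DMC $K$ is {\it reduced} if it satisfies {\bf AS2} and is not included in any DMC obtained by deleting one of its rows.
\end{defn}

\begin{thry} \label{thr_red}
Every DMC is equivalent to a reduced DMC, which is unique up to permutations of its rows and columns.
\end{thry}

\begin{IEEEproof}
See Appendix \ref{pr_red}.
\end{IEEEproof}

Under {\bf AS1}, deleting a row lowers the capacity, so the DMCs in Theorem \ref{thr_main} are reduced. A standard form for a different ordering, channel majorization, is given in \cite{gour24}.

\section{Conclusions} \label{concl}

We have derived the characterization of Shannon equivalence in \cite{zhang14} from the chain rule and a variance identity, and have removed its assumption that the channels have no symmetry. By a separate argument, we have shown that two arbitrary DMCs are equivalent exactly when their reduced forms agree up to relabeling.

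\appendices

\section{Proof of Theorem \ref{thr_main}} \label{pr_main}

If $K_2= R K_1 T$ with permutation matrices $R$ and $T$, then $K_1= R^{-1} K_2 T^{-1}$, so the channels are equivalent.

Conversely, let them be equivalent, and run the simulation (\ref{def_ci}). Draw $X$ from a capacity-achieving distribution $\mathbf{p}$ of $K_2$, and independently draw $A$ from $\mathbf{g}$. Send $U= r_A(X)$ through $K_1$, call the output $Y$, and put $Z= t_A(Y)$. Thus
\begin{equation} \label{joint}
\Pr\{X=x, A=\alpha, Y=y\}= p_{(x)} \, g_{(\alpha)} \, [K_1]_{(r_{\alpha}(x),y)},
\end{equation}
and the channel from $X$ to $Z$ is $K_2$.

We expand $I(X;A,Y)$ by the chain rule in two ways. It equals $C_2+ I(X;A,Y|Z)$, because $Z$ is a function of $(A,Y)$. It also equals $I(X;Y|A)= I(U;Y|A)$, because $X$ is independent of $A$, and $Y$ depends on $(X,A)$ only through $U$. Hence
\begin{equation} \label{id1}
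C_1- C_2= \sum_{\alpha} g_{(\alpha)} \big( C_1- I(U;Y|A=\alpha) \big)+ I(X;A,Y|Z).
\end{equation}
Given $A=\alpha$, the channel from $U$ to $Y$ is $K_1$, so every term on the right is non-negative. Thus $C_1 \geq C_2$, and exchanging the channels gives $C_2 \geq C_1$. All the terms therefore vanish, with two consequences.

\begin{itemize}
\item {\it Each $r_{\alpha}$ is onto.} The distribution of $r_{\alpha}(X)$ achieves the capacity of $K_1$, so by {\bf AS1} it uses every input.

\item {\it Each $t_{\alpha}$ is one-to-one.} Since $X$ is independent of $(A,Y)$ given $Z$, the right side of (\ref{joint}), as a vector indexed by $x$, is a multiple of the distribution of $X$ given $Z= t_{\alpha}(y)$. If $t_{\alpha}(y)= t_{\alpha}(y')$, the vectors for $y$ and $y'$ are thus linearly dependent. As every $p_{(x)}$ is positive and $r_{\alpha}$ is onto, so are columns $y$ and $y'$ of $K_1$. By {\bf AS2}, $y=y'$.
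\end{itemize}

It follows that $n_1 \leq n_2$ and $m_1 \leq m_2$, and exchanging the channels gives equality in both. So all $R_{\alpha}$ and $T_{\alpha}$ are permutation matrices.

The matrices $R_{\alpha} K_1 T_{\alpha}$ now all have norm $\|K_1\|$, and their mean under $\mathbf{g}$ is $K_2$. Expanding the squares gives their variance as
\begin{equation} \label{id2}
\|K_1\|^2- \|K_2\|^2= \sum_{\alpha} g_{(\alpha)} \| R_{\alpha} K_1 T_{\alpha}- K_2 \|^2.
\end{equation}
Thus $\|K_1\| \geq \|K_2\|$, and exchanging the channels gives equality. Hence $K_2= R_{\alpha} K_1 T_{\alpha}$ for every $\alpha$, which proves the theorem.

\section{Proof of Theorem \ref{thr_red}} \label{pr_red}

We begin with a lemma that requires no assumption on the channels. Its averaging argument comes from the theory of idempotent measures on semigroups \cite{rosenblatt60,pym62}, and we give it in full.

\begin{lem} \label{lem_terms}
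If $K_1$ and $K_2$ are equivalent, then every term $R_{\alpha} K_1 T_{\alpha}$ of (\ref{def_ci}) includes $K_1$.
\end{lem}

\begin{IEEEproof}
Write $K_1= \sum_{\gamma} h_{(\gamma)} R'_{\gamma} K_2 T'_{\gamma}$ with positive weights and pure matrices. Define linear maps on $n_1 \times m_1$ matrices by
\[
s_{\gamma\alpha}(M)= R'_{\gamma} R_{\alpha} M T_{\alpha} T'_{\gamma}, \qquad
L= \sum_{\gamma,\alpha} h_{(\gamma)} g_{(\alpha)} s_{\gamma\alpha},
\]
so that $L(K_1)= K_1$. Let $S$ consist of the identity and all compositions of the maps $s_{\gamma\alpha}$. It is finite, since products of pure matrices are pure. The averages $E_N= (L+ \cdots+ L^N)/N$ lie in the compact convex hull of $S$, and have a limit point $E$ there. We have $E(K_1)= K_1$, and also $EL= E$, because $E_N L- E_N= (L^{N+1}- L)/N$ tends to zero.

Fix a position $(x,y)$, and put $f(s)= [E(s(K_1))]_{(x,y)}$ for $s \in S$. The relations $L(K_1)= K_1$ and $EL= E$ give, respectively,
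\[
f(s)= \sum_{\gamma,\alpha} h_{(\gamma)} g_{(\alpha)} f(s \, s_{\gamma\alpha}), \qquad
f(s)= \sum_{\gamma,\alpha} h_{(\gamma)} g_{(\alpha)} f(s_{\gamma\alpha} \, s).
\]
By the first, a maximizer $u$ of $f$ remains a maximizer when composed on the right with any $s_{\gamma\alpha}$, and hence with any element of $S$. By the second, a minimizer $v$ remains a minimizer under composition on the left. So $f(u)= f(uv)= f(v)$, and $f$ is constant. Since $(x,y)$ was arbitrary,
\[
K_1= E(K_1)= E \big( R'_{\gamma} (R_{\alpha} K_1 T_{\alpha}) T'_{\gamma} \big).
\]
As $E$ is a mixture of elements of $S$, this is the required inclusion.
\end{IEEEproof}

For existence, choose among the DMCs equivalent to the given one a channel with the least total number of rows and columns. It cannot be included in the channel left after deleting a row, for that channel would be equivalent and smaller. Deleting a zero column preserves equivalence. So does merging two proportional columns, since the receiver can split the merged output again with fixed probabilities. The chosen channel is therefore reduced.

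For uniqueness, let $K_1$ and $K_2$ be reduced and equivalent. If some $r_{\alpha}$ omitted an input, then $K_1$ with that row deleted would include $R_{\alpha} K_1 T_{\alpha}$, and hence $K_1$ by Lemma \ref{lem_terms}. So every $r_{\alpha}$ is onto. Exchanging the channels gives $n_1= n_2$, and every $R_{\alpha}$ is a permutation matrix. Column $z$ of (\ref{def_ci}) reads
\begin{equation} \label{cols}
[K_2]_{(:,z)}= \sum_{(\alpha,y):\, t_{\alpha}(y)=z} g_{(\alpha)} R_{\alpha} [K_1]_{(:,y)}.
\end{equation}
The triangle inequality yields $\sum_z \|[K_2]_{(:,z)}\| \leq \sum_y \|[K_1]_{(:,y)}\|$, and exchanging the channels gives equality. For each $z$, the summands in (\ref{cols}) are therefore proportional, so by {\bf AS2} every $t_{\alpha}$ is one-to-one. Exchanging the channels gives $m_1= m_2$, and every $T_{\alpha}$ is a permutation matrix. Now (\ref{id2}) applies in both directions, and gives $K_2= R_{\alpha} K_1 T_{\alpha}$.

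\end{document}
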